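# A Short Analysis of Online Prediction at Zero Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Pasteris and Ghosh proved a per-cluster mistake bound for two online strategies that label the vertices of a graph, `0-Ising` and `longest-path`. They also showed that both strategies are optimal on trees. We give a short proof of these results, with explicit constants and for any rule of breaking ties. Submodularity of the cut replaces their study of how a maximum flow changes when a label arrives. A charging argument over logarithmically many fixed minimum cuts replaces their backward construction of a path cover. The only graph-theoretic result we assume is Menger's theorem.

## 1 Introduction

In graph-based semi-supervised learning one expects few edges to join vertices with different labels. This suggests predicting with a minimum cut that agrees with the labels seen so far [2]. There may be many such cuts, and an online learner has to arbitrate among them. Herbster, Pasteris and Ghosh [1] studied two ways to do so. The strategy `0-Ising` takes a majority vote. The efficient strategy `longest-path` compares two path lengths in the Picard-Queyranne graph [3], which encodes all the minimum cuts.

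Their main result [1, Theorems 4 and 10] bounds the mistakes in each uniformly-labeled cluster in terms of that cluster alone. Its proof rests on a long verification that `longest-path` is monotone in the labels, an induction over path covers, and a separate analysis of trees. We reprove the result in all three of its cases and for both strategies, using no lemma from [1].

The rest of this section describes the setting and earlier work. Section 2 expresses `longest-path` through an order on the vertices. Section 3 states the results and compares the argument with the original. The appendices contain the complete proofs.

**The Ising model at zero temperature.** Let $G=(V,E)$ be a finite connected graph. We identify a labeling with the set $X\subseteq V$ of vertices labeled 1. Its *cutsize* $\phi(X)$ is the number of edges with exactly one end in $X$. A *state* is a pair $S=(S_0,S_1)$ of disjoint vertex sets, namely the vertices known to have labels 0 and 1. A set $X$ is *consistent* with $S$ if $S_1\subseteq X\subseteq V\setminus S_0$. Let $k(S)$ be the least cutsize of a consistent set. The consistent sets attaining it are the *minimum cuts*, and they form the family $\mathcal U(S)$.

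At temperature $\tau>0$, the Ising distribution $p_\tau(\cdot\mid S)$ gives each consistent $X$ a probability proportional to $e^{-\phi(X)/\tau}$. As $\tau\to0$ it tends to the uniform distribution on $\mathcal U(S)$. The strategy `0-Ising` predicts the more probable label under this limit.

**Graph labeling in the mistake bound model.** On each trial the learner receives a vertex, predicts its label, and is then told the true label. Performance is measured by the number of wrong predictions [4]. One family of algorithms works with the graph Laplacian or related seminorms [5, 6] and benefits from well-connected clusters. Another works on a path or a tree [7, 8, 9] and copes better with large diameters. In particular, Cesa-Bianchi, Gentile and Vitale [8] determined the optimal mistake bound on every tree up to a constant factor. The bound of [1] combines tree optimality with sensitivity to the connectivity of each cluster. We know of no earlier proof of it other than the original one.

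## 2 Preliminaries

Logarithms are to base 2, and $\lambda(h):=\lceil\log(h+1)\rceil$. We identify a vertex set $C$ with the subgraph it induces, so $\phi(C)$ is its number of boundary edges. Its diameter is $D(C)$, and $\ell(C)$ is the largest number of vertices on a simple path in $C$.

The *connectivity* $\kappa(C)$ is the largest $\kappa$ such that any two vertices of $C$ are joined by $\kappa$ edge-disjoint paths in $C$. It is infinite for a single vertex. The *atomic number* $N(C)$ is the least number of parts in a partition of $C$ into sets of connectivity greater than $\phi(C)$.

The cutsize is submodular, as one checks edge by edge:
$$\phi(X\cap Y)+\phi(X\cup Y)\le\phi(X)+\phi(Y).\tag{1}$$
Menger's theorem [10] says that if $S_0$ and $S_1$ are nonempty, there are $k(S)$ edge-disjoint paths from $S_0$ to $S_1$.

### 2.1 The Picard-Queyranne order

Fix a state. Let $\top$ be the set of vertices in every minimum cut, and $\bot$ the set of vertices in none. All other vertices are *free*. Write $x\le y$ if every minimum cut containing $x$ contains $y$. Write $x<y$ if, in addition, some minimum cut contains $y$ but not $x$. Vertices with $x\le y\le x$ belong to the same *class*.

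A *chain* of size $m$ is a sequence $v_1<\dots<v_m$ of free vertices. For a free vertex $v$, let $\operatorname{up}(v)$ be the largest size of a chain starting at $v$, and $\operatorname{down}(v)$ the largest size of a chain ending at $v$. The *height* of the state is the largest size of any chain, or 0 if no vertex is free.

The following description of the order is due to Picard and Queyranne [3].

**Lemma 1** (Proof in Appendix A). *Let $S_0$ and $S_1$ be nonempty. Take any $k(S)$ edge-disjoint paths from $S_0$ to $S_1$, direct their edges forward, and make every other edge two-way. Write $x\to y$ if a directed walk, possibly of length zero, leads from $x$ to $y$.*

*(a) A consistent set is a minimum cut if and only if no arc leaves it.*

*(b) The set $\top$ consists of the vertices reachable from $S_1$, and $\bot$ consists of those that can reach $S_0$. For free $x,y$, we have $x\le y$ if and only if $x\to y$.*

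*(c) Every vertex lies on a directed walk from $S_0$ to $S_1$.*

Contracting each class in this digraph gives the *Picard-Queyranne (PQ) graph*. The strategy `longest-path` of [1] predicts 1 at $v$ when the longest directed path from the class of $v$ to $\top$ is shorter than the longest one from $\bot$ to that class. For free $v$, Lemma 1 shows that these lengths are $\operatorname{up}(v)$ and $\operatorname{down}(v)$. Both strategies can therefore be described as follows.

**Definition 2.** *A state* favors 1 *at $v$*

- *for* `0-Ising`*, if more than half of its minimum cuts contain $v$;*
- *for* `longest-path`*, if $v\in\top$, or if $v$ is free and $\operatorname{up}(v)<\operatorname{down}(v)$.*

*Favoring 0 is defined by exchanging the labels. Each strategy predicts the favored label, and predicts arbitrarily if neither label is favored.*

This definition also applies before both labels have been seen.

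## 3 Mistake Bounds Analysis

All statements in this section hold for both strategies. A *cluster* is a nonempty vertex set $C$ on which the true labeling is constant, and $M(C)$ is the number of mistakes made on its vertices. By symmetry we take the label of the cluster under study to be 1.

### 3.1 Isolating a cluster

Write $S\preceq S'$ if $S_0\supseteq S_0'$ and $S_1\subseteq S_1'$.

**Theorem 3** (Proof in Appendix B). *If $S\preceq S'$ and $S$ favors 1 at $v$, then $S'$ favors 1 at $v$.*

Number only the trials that fall in $C$, and let $v_1,v_2,\dots$ be their vertices. Define the *comparison states*
$$S^t:=(V\setminus C,\ \{v_1,\dots,v_{t-1}\}).$$
Call trial $t$ *bad* if $S^t$ does not favor 1 at $v_t$. The learner's actual state $S'$ on that trial satisfies $S^t\preceq S'$. By Theorem 3, **every mistake in $C$ occurs on a bad trial**.

### 3.2 PQ-games

The comparison states only ever gain the label 1, so a one-sided version of the PQ-game of [1] suffices. A *game* starts from a state with $S_0$ and $S_1$ nonempty. Each step adds a vertex to $S_1$ without changing the minimum cutsize. A step is *bad* if the state just before it does not favor 1 at the added vertex.

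**Theorem 4** (Proof in Appendix C). *A game whose initial state has minimum cutsize $k$ and height $h$ has at most $k\lambda(h)$ bad steps.*

For `longest-path` the idea is that a bad vertex has at least as long a chain above it as below it. Labeling it moves that upper chain into $\top$, and with it an endpoint of an edge in the minimum cut at the next power-of-two level. That cut has only $k$ edges.

### 3.3 Global analysis

We can now state the main theorem of [1].

**Theorem 5** (Proof in Appendix D). *Let $C$ be a cluster with $b=\phi(C)$ boundary edges. For every sequence of trials,*
$$
M(C)\le
\begin{cases}
1 & \text{if }\kappa(C)>b,\\[2pt]
\bigl(1+b-\kappa(C)\bigr)\bigl(1+b\lceil\log(N(C)+1)\rceil\bigr) & \text{if }\kappa(C)\le b,\\[2pt]
42\,b\,\lceil\log(D(C)+2)\rceil & \text{if $C$ is a tree and }b\ge1.
\end{cases}
$$
*Hence, if clusters $C_1,\dots,C_c$ cover $G$, the total number of mistakes is at most the sum of their bounds.*

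If $b=0$ then $C=V$ and the first case applies. In the second case $b\ge1$ and $N(C)\ge2$, so the bound is $O\bigl(b(1+b-\kappa(C))\log N(C)\bigr)$. The third is $O(b\log D(C))$, with the logarithm read as a constant when $D(C)\le1$. These are the three bounds of [1, Theorem 10]. The quantity $\mathcal B_{\mathcal A}(C;G)$ bounded there is the maximum of $M(C)$ over a particular family of sequences.

Let $\operatorname{Opt}(G,K)$ be the best worst-case mistake bound of a deterministic algorithm on labelings of $G$ with cutsize at most $K$.

**Theorem 6** (Proof in Appendix E). *If $G$ is a tree and the true labeling has cutsize at most $K$, then either strategy makes at most $336\operatorname{Opt}(G,K)$ mistakes.*

**Discussion.** We keep the outline of [1]: surround a cluster by the opposite label, split the trials into games, and cut a tree into pieces with at most two boundary edges. The halving count for `0-Ising` is also taken from there, and halving itself is classical [4, 11]. Splitting trees at branch vertices and forcing mistakes by binary search along paths are ideas found in [8, 9]. The proof becomes shorter in three places.

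1. *Monotonicity.* In [1, Appendix E], a maximum flow is augmented and rerouted, and its residual components are tracked through about a dozen lemmas. Here the order is defined by the cuts themselves, and one union and one intersection carry a chain from one state to another. The underlying property (2) of submodular minimizers is an instance of a theorem of Topkis [12]. For `0-Ising`, whose monotonicity is left to the reader in [1], we include the standard coupling in the manner of Holley [13].

2. *A single game.* In [1, Appendix C.3], a path cover is rebuilt backward in time, with a mistake counter for each path. Here $\lambda(h)$ cuts are fixed at the start, and each pays for at most $k$ bad steps. This does not reproduce the path-by-path estimate of [1, Theorem 8], but the main theorem does not need it.

3. *Trees.* In [1], the tree case is deduced from optimality, which is proved using an inductive decomposition with nine invariants and the blankets of [8]. Here one deletion of vertices gives inequality (4), from which both the tree case and optimality follow.

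# Technical Appendices

## A The PQ order (proof of Lemma 1)

(a) Each of the $k(S)$ paths starts outside a consistent set and ends inside it. The set therefore has cutsize $k(S)$ exactly when no path leaves it and no two-way edge is cut.

(b) The set reachable from $S_1$ has no outgoing arc, and by (a) it lies inside every minimum cut. It is therefore a minimum cut itself, and equals $\top$. The statement about $\bot$ is symmetric. For free $x$, part (a) then shows that $\top\cup\{y:x\to y\}$ is the smallest minimum cut containing $x$.

(c) Since $G$ is connected, $k(S)\ge1$. A shortest route from any vertex to the union of the chosen paths uses only two-way edges. One of the paths can thus make a detour to that vertex and back. ∎

## B Monotonicity (proof of Theorem 3)

Primes refer to $S'$. Let $X\in\mathcal U$ and $Y\in\mathcal U'$. Then $X\cap Y$ is consistent with $S$ and $X\cup Y$ is consistent with $S'$. So $\phi(X\cap Y)\ge\phi(X)$ and $\phi(X\cup Y)\ge\phi(Y)$, and by (1) both are equalities. Thus
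$$X\cap Y\in\mathcal U\quad\text{and}\quad X\cup Y\in\mathcal U';\qquad\text{hence}\quad\top\subseteq\top'\quad\text{and}\quad\bot'\subseteq\bot.\tag{2}$$

**Strategy `longest-path`.** If $v\in\top'$ we are done. Otherwise, since $v\notin\bot$, (2) shows that $v$ is free in both states. We claim:

> If $x$ is free in $S$, $y$ is free in $S'$, and $x<'y$, then $x<y$ and $y$ is free in $S$.

Choose $Y\in\mathcal U'$ omitting $y$, and $Z\in\mathcal U'$ containing $y$ but not $x$. Let $X$ be any member of $\mathcal U$ containing $x$; there is at least one. The set $X\cup Y\in\mathcal U'$ contains $x$, hence $y$, so $y\in X$. The set $X\cap Z\in\mathcal U$ then contains $y$ but not $x$. This gives $x<y$ and $y\notin\bot$. Also $y\notin\top$ by (2), which proves the claim.

Applying the claim along an $S'$-chain starting at $v$ shows that it is an $S$-chain. So $\operatorname{up}'(v)\le\operatorname{up}(v)$. Exchanging the two labels and the two states gives $\operatorname{down}(v)\le\operatorname{down}'(v)$. Therefore
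$$\operatorname{up}'(v)\le\operatorname{up}(v)<\operatorname{down}(v)\le\operatorname{down}'(v).$$

**Strategy `0-Ising`.** Fix $\tau>0$. Run Gibbs samplers $X$ for $S$ and $Y$ for $S'$, starting from $X=S_1\subseteq S_1'=Y$. At each step both use the same uniformly random vertex $w$ and the same uniform $\theta\in[0,1]$. A sampler whose state fixes the label of $w$ does nothing. Otherwise it gives $w$ the label 1 exactly when
$$\theta\le\bigl(1+e^{(\deg w-2a)/\tau}\bigr)^{-1},$$
where $a$ is the number of neighbors of $w$ in its current set.

The threshold increases with $a$. A vertex fixed at 1 in $S$ is fixed at 1 in $S'$, and a vertex fixed at 0 in $S'$ is fixed at 0 in $S$. So $X\subseteq Y$ at all times. Each sampler is irreducible and aperiodic on its consistent sets, and so converges to its Ising distribution. Hence $p_\tau(v\in X\mid S)\le p_\tau(v\in Y\mid S')$. Let $\tau\to0$. ∎

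## C PQ-games (proof of Theorem 4)

Fix the $k$ paths of Lemma 1 for the initial state. The minimum cutsize stays $k$, so the same digraph serves throughout the game. Each step discards exactly those minimum cuts that omit the added vertex.

**Strategy `0-Ising`.** A minimum cut is determined by its cut edges, one on each path. A path never returns to a class it has left, so it passes through $\bot$, at most $h$ free classes, and $\top$. At most $h+1$ of its edges can therefore be cut, and there are at most $(h+1)^k$ minimum cuts. A bad step discards at least half of those remaining, and at least one survives the game. So there are at most $k\log(h+1)$ bad steps.

**Strategy `longest-path`.** By Lemma 1(b), adding $v$ leaves $\bot$ unchanged and moves into $\top$ everything reachable from $v$. A vertex that stays free thus keeps all the chains ending at it, and its value of $\operatorname{down}$ never changes.

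For $j=1,\dots,\lambda(h)$, define in the initial state
$$X_j:=\top\cup\{x\text{ free}:\operatorname{down}(x)\ge2^j\}.$$
No arc leaves this consistent set, so $\phi(X_j)=k$. Hence the set $Q_j$ of vertices outside $X_j$ with a neighbor in $X_j$ has at most $k$ elements. It suffices to show that every bad step moves a new vertex of some $Q_j$ into $\top$.

Let $v$ be added at a bad step. Just before the step $v$ is free, since $v\in\top$ would not be bad and $v\in\bot$ would raise the cutsize. Choose $j\le\lambda(h)$ with $2^{j-1}\le\operatorname{down}(v)<2^j$. Let $w$ be the last vertex of a largest current chain starting at $v$. The step is bad, so $\operatorname{up}(v)\ge\operatorname{down}(v)$, and
$$\operatorname{down}(w)\ge\operatorname{down}(v)+\operatorname{up}(v)-1\ge2^j-1.$$

By Lemma 1, there is a directed walk from $v$ through $w$ to the initial $S_1$. It starts outside $X_j$ and ends inside, so it contains some $x\in Q_j$. Since $v\to x$, we have $x\notin\bot$. Thus $x$ was initially free, with $\operatorname{down}(x)\le2^j-1\le\operatorname{down}(w)$.

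This rules out $w<x$ in the initial order. As $x$ and $w$ lie on a common walk, it follows that $x\to w$. Before the step $w\notin\top$, so $x\notin\top$. After the step $x\in\top$, because $v\to x$. ∎

## D Global mistake analysis (proof of Theorem 5)

Write $\kappa=\kappa(C)$ and consider the comparison states $S^t$. The values $k(S^t)$ are nondecreasing, and they are at most $b$ because $C$ is consistent. For $t\ge2$, every consistent set is a nonempty subset of $C$. Unless it equals $C$, it has cutsize at least $\kappa$.

**Case 1: $\kappa>b$.** For $t\ge2$ the only minimum cut is $C$. So only the first trial can be bad.

**Case 2: $\kappa\le b$.** Here $C\ne V$, and $\kappa\le k(S^t)\le b$ for $t\ge2$. Set aside the first trial and the at most $b-\kappa$ later trials that raise the cutsize. The remaining trials form at most $1+b-\kappa$ games.

All free vertices lie in $C$. A minimum cut cannot split a set of connectivity greater than $b$, so a chain contains at most one vertex of such a set. The height in each game is therefore at most $N(C)$.

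The height is also at most $\ell(C)$. Indeed, by Lemma 1(b), any chain lies on a directed walk of free vertices. Each closed subwalk stays within one class, so erasing closed subwalks leaves a simple path in $C$ that meets every class of the chain.

Theorem 4 now gives the following bound, which contains Case 2:
$$M(C)\le(1+b-\kappa)\Bigl(1+b\,\lambda\bigl(\min\{N(C),\ell(C)\}\bigr)\Bigr).\tag{3}$$

**Case 3: $C$ is a tree and $b\ge1$.** At most $b$ vertices of $C$ have a neighbor outside $C$. Let $T$ be the smallest subtree containing them. Let $J$ consist of these vertices and the vertices of degree at least three in $T$. Since $T$ has at most $b$ leaves, $|J|\le2b$.

Call the components of $C\setminus J$ *pieces*. The boundary edges of a piece lead to distinct vertices of $J$. There are at most two of them, since three would put a branch vertex of $T$ inside the piece. The pieces with two boundary edges, viewed as edges on $J$, form a forest. There are thus at most $2b$ of them.

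Now let $P$ be a piece with a single boundary edge, leading to $z\in J$. In any $S^t$, a minimum cut containing $z$ contains all of $P$, since otherwise adding $P$ would lower its cutsize. Likewise, until a vertex of $P$ has been labeled, a minimum cut omitting $z$ omits all of $P$.

Suppose a mistake is made in $P$, and let $t$ be the first trial in $P$. By (2), $\top$ only grows along the comparison states. So $z\notin\top$ in $S^t$, or else $P\subseteq\top$ from then on and no trial in $P$ would be bad. If trial $t$ does not raise the cutsize, the surviving minimum cuts contain $v_t$, and hence $z$. Thus trial $t$ either raises the cutsize or moves a new vertex of $J$ into $\top$. There are at most $b+|J|\le3b$ such trials, and hence at most $3b$ such pieces.

All mistakes in $C$ therefore fall in at most $2b+2b+3b=7b$ disjoint sets $P$, each a piece or a single vertex of $J$. Each is itself a cluster, and a piece has $\phi(P)\le2$ and $\kappa(P)\ge1$. Case 1 or (3) gives
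$$M(P)\le2\bigl(1+2\lambda(\ell(P))\bigr)\le6\lambda(\ell(P)).$$
Take a longest path in each set. We obtain vertex-disjoint paths in $C$, with $\ell_1,\dots,\ell_m$ vertices, such that
$$m\le7b\qquad\text{and}\qquad M(C)\le6\sum_{i=1}^m\lambda(\ell_i).\tag{4}$$
Case 3 follows because $\ell_i\le D(C)+1$. ∎

## E Optimality for trees (proof of Theorem 6)

On a constant labeling, Case 1 gives at most $1\le\operatorname{Opt}(G,K)$ mistakes. Otherwise apply (4) to each maximal uniformly-labeled subtree. Their boundary sizes sum to at most $2K$, so we obtain $m\le14K$ vertex-disjoint paths, with $\ell_1\ge\dots\ge\ell_m$ vertices. Put $r=\min\{m,\lceil K/2\rceil\}\ge m/28$ and $q_i=\lfloor\log(\ell_i+1)\rfloor$. The total number of mistakes is at most
$$6\sum_{i=1}^m\lambda(\ell_i)\le168\sum_{i=1}^r\lambda(\ell_i)\le336\sum_{i=1}^r q_i.$$

It remains to force $\sum_{i\le r}q_i$ mistakes from any deterministic algorithm. Grow the first $r$ paths into a partition of $G$ into $r$ subtrees, one for each path. On path $i$ allow the $\ell_i+1$ threshold labelings $0\cdots01\cdots1$. Let every other vertex of its subtree copy the label of the nearest vertex of that path. Any such labeling cuts at most one edge in each subtree, and only $r-1$ edges join different subtrees. Its cutsize is thus at most $2r-1\le K$.

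On each path in turn, the adversary starts with $2^{q_i}$ consecutive thresholds. It queries the vertex that splits the remaining thresholds evenly, contradicts the prediction, and repeats. This forces $q_i$ mistakes on path $i$, so $\operatorname{Opt}(G,K)\ge\sum_{i\le r}q_i$. ∎
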